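# A Deflated Newton Method for Mathematical Programs with Vanishing Constraints under $C^p$ Smoothness and Growth of Order $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**—The local convergence theorem of Izmailov and Pogosyan for mathematical programs with vanishing constraints assumes strong stationarity, a constraint qualification, and a second-order sufficient condition. We replace all three by one growth condition. For some integer $p\ge2$, the data are of class $C^p$, and the larger of the objective excess and the constraint violation grows at least as the $p$th power of the distance to the solution set. We construct a Newton method that uses derivatives up to order $p$, linear algebra, and one sufficiently small threshold. It converges locally and Q-superlinearly at every isolated solution of this kind and on an open dense part of a nonisolated solution set. Lagrange multipliers need not exist. The exponent is sharp: for $C^p$ data and any larger exponent, no deterministic method based on local information can guarantee superlinear convergence. A safeguarded version can be attached to any global method. If that method has such a solution as a limit point, the combination converges superlinearly to a feasible asymptotically M-stationary point.

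**Keywords:** vanishing constraints, degenerate solution, nonisolated solution, growth condition, deflation, Newton method, superlinear convergence.

## 1. VANISHING CONSTRAINTS AND THE ORDER OF A SOLUTION

This paper deals with the *mathematical program with vanishing constraints* (MPVC)

$$
\begin{gathered}
f(x)\to\min,\quad h(x)=0,\quad g(x)\le0,\\
H_i(x)\ge0,\quad G_i(x)H_i(x)\le0,\quad i=1,\dots,s.
\end{gathered}\tag{1.1}
$$

Throughout, $p\ge2$ is a fixed integer, and the data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, $g:\mathbb R^n\to\mathbb R^m$, and $G,H:\mathbb R^n\to\mathbb R^s$ are of class $C^p$. Such problems arise in truss topology design (see [1, 2]). Their constraints are often degenerate, and their solutions need not be isolated. For instance, if all bars at a node vanish, the equilibrium equations no longer determine its displacement.

As in [3], we write the constraints as $F(x)\in Q\subset\mathbb R^N$, where

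$$
F=(h,g,-H_1,G_1,\dots,-H_s,G_s),\quad Q=\{0\}^l\times\mathbb R^m_-\times D^s,\quad D=(\{0\}\times\mathbb R)\cup\mathbb R^2_-.
$$

Thus $Q$ is a union of $2^s$ convex polyhedra, called *branches*. All norms are Euclidean. Put

$$
d(x)=\operatorname{dist}(F(x),Q),\qquad I(x)=\{i\mid F_i(x)=0\}.
$$

Whether a vector belongs to $Q$ depends only on the signs of its components. Hence, for $x$ near a feasible point $\bar x$,

$$
d(x)\le\|F_{I(\bar x)}(x)\|.\tag{1.2}
$$

Let $T_Q$, $\widehat N_Q$, and $N_Q$ be the tangent, regular normal, and limiting normal cones of $Q$, and let $\mathcal L(x,\mu)=f(x)+\langle\mu,F(x)\rangle$. A feasible point $\bar x$ is *strongly stationary* if $\frac{\partial\mathcal L}{\partial x}(\bar x,\bar\mu)=0$ for some $\bar\mu\in\widehat N_Q(F(\bar x))$. It is *M-stationary* if this holds for some $\bar\mu\in N_Q(F(\bar x))$.

The *MPVC-linear independence constraint qualification* (MPVC-LICQ) requires $F'_{I(\bar x)}(\bar x)$ to have full row rank. Under it, every local solution is strongly stationary [1]. The *piecewise second-order sufficient condition* (see [4, 5]) is

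$$
\Big\langle\frac{\partial^2\mathcal L}{\partial x^2}(\bar x,\bar\mu)\xi,\xi\Big\rangle>0\quad\text{if } \xi\ne0,\ \ F'(\bar x)\xi\in T_Q(F(\bar x)),\ \ \langle f'(\bar x),\xi\rangle\le0.\tag{1.3}
$$

Izmailov and Pogosyan [6, Theorem 1] apply a sequential quadratic programming (SQP) method to a lifted form of (1.1). They prove its local superlinear convergence at a strongly stationary point satisfying MPVC-LICQ and (1.3). We use the following assumption instead.

**Definition 1.** Let $\bar x$ be feasible, and let $S=\{x\mid F(x)\in Q,\ f(x)=f(\bar x)\}$. We call $\bar x$ a *solution of order* $p$ if there is $\gamma>0$ such that

$$
\max\{f(x)-f(\bar x),\,d(x)\}\ge\gamma\operatorname{dist}(x,S)^p\quad\text{for all $x$ near }\bar x.\tag{1.4}
$$

It is *isolated* if it is an isolated point of $S$.

Such a point is a local solution, and all nearby points of $S$ are also solutions of order $p$. A solution of order $p$ has every larger order as well. Isolated solutions of order 2 are the essential local minimizers of second order of [7]. For analytic data, the Łojasiewicz inequality shows that every local solution has some finite order.

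For isolated solutions, (1.4) is the weakest sufficient optimality condition that can be expressed through derivatives of order at most $p$. This is part (1) of the next proposition, an analogue of the criteria for sufficiency of jets (cf. [8]).

**Proposition 1.** *Let $\bar x$ be a feasible point of* (1.1).

(1) *It is an isolated solution of order $p$ if and only if it is a local solution of every MPVC whose data are of class $C^p$ and have the same derivatives of orders $0,\dots,p$ at $\bar x$.*

(2) *If it is strongly stationary with a multiplier satisfying* (1.3), *then it is an isolated solution of order* 2.

**Proof.** The point $\bar x$ is an isolated solution of order $p$ exactly when (1.4) holds with $\|x-\bar x\|$ in place of $\operatorname{dist}(x,S)$. This inequality survives, with a smaller $\gamma$, perturbations of $f$ and $F$ of size $o(\|x-\bar x\|^p)$. This gives the "only if" part of (1).

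If the inequality fails for every $\gamma$, there are $x^k\to\bar x$, $y^k\in Q$, and $\varepsilon_k\to0+$ such that $t_k=\|x^k-\bar x\|>0$, $t_{k+1}\le t_k/4$, and

$$
f(x^k)-f(\bar x)\le\varepsilon_kt_k^p,\qquad\|F(x^k)-y^k\|\le\varepsilon_kt_k^p.\tag{1.5}
$$

Take a $C^\infty$ function $\beta$ supported in the ball of radius $1/2$ about zero, with $\beta(0)=1$. The functions $\beta_k(x)=\beta((x-x^k)/t_k)$ have disjoint supports. Add $-2\sum_k\varepsilon_kt_k^p\beta_k$ to $f$ and $\sum_k(y^k-F(x^k))\beta_k$ to $F$. The derivatives of order $j\le p$ of the $k$th terms are $O(\varepsilon_kt_k^{p-j})$. Hence both sums are of class $C^p$ and vanish at $\bar x$ with their derivatives up to order $p$. In the new problem, each $x^k$ is feasible and has a smaller objective value than $\bar x$. This proves (1).

For (2), suppose that (1.5) holds with exponent 2, and pass to a subsequence with $(x^k-\bar x)/t_k\to\xi$. Then $\xi$ is one of the directions in (1.3). For large $k$, we have $y^k-F(\bar x)\in T_Q(F(\bar x))$, and so $\langle\bar\mu,y^k-F(\bar x)\rangle\le0$. Therefore $\mathcal L(x^k,\bar\mu)-\mathcal L(\bar x,\bar\mu)\le o(t_k^2)$, which contradicts (1.3). ∎

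A solution of finite order may have no multipliers at all.

**Example 1.** Let $n=2$, $l=0$, $m=s=1$, and

$$
f(x)=x_1,\quad g(x)=(-x_1)^p-x_2,\quad H(x)=x_2,\quad G(x)=(-x_1)^p+x_2.
$$

For odd $p$, the feasible set is the cusp $0\le x_2\le x_1^p$. Since $d\ge\max\{g,-H,\min\{H,G\}\}$, a check of cases gives

$$
\max\{f(x),d(x)\}\ge\max\{|x_1|^p/2,\ |x_2|/4\}\quad\text{for }|x_1|\le1.
$$

Thus $\bar x=0$ is an isolated solution of order $p$. All constraint gradients at $\bar x$ are parallel to $(0,1)$, whereas $f'(\bar x)=(1,0)$. No multiplier of any sign exists. By [6, Proposition 3], the lifted problem has no stationary point above $\bar x$.

Section 2 derives from (1.4) a regular system of equations for $S$ near its isolated and, more generally, its typical points. Section 3 contains the main convergence theorem, and Section 4 globalizes the method. Section 5 shows that the exponent $p$ cannot be increased.

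## 2. THE DEFLATED SYSTEM

Instead of adding variables, as lifting does, we add equations. The tool is *deflation*, developed for singular roots of polynomial and analytic systems [9, 10]. Differentiation along the kernel of a Jacobian without new variables, and the use of numerical ranks, can be found in [11, 12]. Nonisolated roots are treated in [13].

The usual bounds on the number of deflation steps involve the multiplicity or the depth of a root (see [10, 14]). These can be infinite even at an isolated real root, as for $x_1^2+x_2^2=0$. We need a bound in terms of the real exponent in (1.4) that is valid for finitely smooth data. We must also deal with the unknown optimal value.

A *list* is a finite indexed family of scalar functions, identified with the mapping that has these components. If $B$ is a list and $B'(u)$ has full row rank, let

$$
P_B(u)=E-B'(u)^{\mathrm T}\big(B'(u)B'(u)^{\mathrm T}\big)^{-1}B'(u)
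$$

be the orthogonal projector onto $\ker B'(u)$. Here $E$ is the identity matrix, and $P_B=E$ for the empty list.

Fix a point $x$ and a threshold $\tau\ge0$. To *complete* $B$ within a list $\Phi$ means the following: as long as some $\varphi\in\Phi$ satisfies $\|P_B(x)\varphi'(x)\|>\tau$, append one such $\varphi$ to $B$. The gradients at $x$ of the functions in $B$ remain linearly independent, so $B$ never has more than $n$ entries.

The *chain* issuing from a list $\Phi_0$ of $C^p$ functions is defined as follows. Let $B_{-1}$ be empty. For $j=0,\dots,p-2$, obtain $B_j$ by completing $B_{j-1}$ within $\Phi_j$. Then obtain $\Phi_{j+1}$ by adding to $\Phi_j$ all components of the mappings

$$
u\mapsto P_{B_j}(u)\varphi'(u),\qquad\varphi\in\Phi_j.
$$

The list $\Phi_j$ is of class $C^{p-j}$ near $x$.

**Procedure 1** (at a point $x$ with a threshold $\tau$).

1. Set $I=\{i\mid |F_i(x)|\le\tau\}$.
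2. Construct a first chain from $F_I$ and a second chain from $(F_I,f)$.
3. Let $\Psi$ be the union of the last lists $\Phi_{p-1}$ of both chains, with the entry $f$ deleted. Obtain $B$ by completing the empty list within $\Psi$.

The mapping $B$ is of class $C^1$ near $x$. Its value and Jacobian are computed from the derivatives of the data up to order $p$ by truncated power series arithmetic. Each chain has at most $(N+1)(n+1)^{p-1}$ entries. For fixed $p$, the number of arithmetic operations is therefore polynomial in $n$ and $N$.

An execution of Procedure 1 with $x=\bar x$ and $\tau=0$ is called *exact at* $\bar x$. There are finitely many such executions. For each of them, the relations

$$
\Psi(z)=0,\qquad P_B(z)\psi'(z)=0\quad\forall\psi\in\Psi\tag{2.1}
$$

hold at $z=\bar x$.

**Definition 2.** A point $\bar x\in S$ is *typical* if, for every exact execution at $\bar x$, relations (2.1) hold for all $z\in S$ near $\bar x$.

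In other words, neither the active set nor the ranks found by the procedure change along $S$ near $\bar x$.

**Proposition 2.** *Every isolated point of $S$ is typical, and the typical points contain a relatively open dense subset of $S$.*

**Proof.** The first claim is immediate. Each scalar function that can occur in (2.1), for an execution at any point, is specified by finitely many choices of indices. There are therefore finitely many such functions $\varphi$, each continuous on an open domain.

Let $A_\varphi$ be the set of points of $S$ at which $\varphi$ is defined and nonzero. It is open in $S$, so its relative boundary is closed and nowhere dense in $S$. Remove all these boundaries from $S$. If $\bar x$ remains and $\varphi(\bar x)=0$, then $\bar x$ is not in the closure of $A_\varphi$. Hence $\varphi$ vanishes on $S$ near $\bar x$. ∎

The next lemma shows that each deflation step accounts for one power of growth.

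**Lemma 1.** *Consider a chain $\Phi_0,\dots,\Phi_{p-1}$. Let $z$ be a point at which $B_{p-2}'(z)$ has full row rank and all functions added to $\Phi_0$ vanish. Then, for every $\xi\in\ker\Phi'_{p-1}(z)$, there is a curve $x(t)=z+t\xi+o(t)$ such that*

$$
\Phi_0(x(t))=\Phi_0(z)+o(|t|^p).
$$

**Proof.** By induction on $j$, the derivatives of $\Phi_j$ at $z$ of orders $0,\dots,p-j$ are determined by those of $\Phi_0$ of orders $0,\dots,p$. Replace $\Phi_0$ by its Taylor polynomial of degree $p$ at $z$, and keep all choices of indices. This leaves $\Phi_{p-1}(z)$ and $\Phi_{p-1}'(z)$ unchanged, and it changes $\Phi_0(x)$ by $o(\|x-z\|^p)$. We may therefore assume that all the lists are analytic near $z$.

Since $B'_{p-2}(z)\xi=0$, the implicit function theorem gives an analytic curve with $x(0)=z$ and $\dot x(0)=\xi$ along which $B_{p-2}$ is constant. We claim that

$$
\Phi_j(x(t))-\Phi_j(z)=O(|t|^{p+1-j}),\qquad j=p-1,\dots,0.\tag{2.2}
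$$

For $j=p-1$, this follows from $\Phi'_{p-1}(z)\xi=0$.

Suppose that (2.2) holds for $j+1$, and let $\varphi\in\Phi_j$. The components of $P_{B_j}\varphi'$ belong to $\Phi_{j+1}$ and vanish at $z$. Hence they are $O(|t|^{p-j})$ along the curve. The list $B_j$ is contained in $B_{p-2}$, so $\dot x(t)\in\ker B_j'(x(t))$. Consequently,

$$
\frac{d}{dt}\varphi(x(t))=\big\langle P_{B_j}(x(t))\varphi'(x(t)),\dot x(t)\big\rangle=O(|t|^{p-j}).
$$

Integration gives (2.2) for $j$. The case $j=0$ yields the assertion. ∎

**Theorem 1.** *Let $\bar x$ be a typical solution of order $p$, and let $B$ result from an exact execution at $\bar x$. Then $B'(\bar x)$ has full row rank, and $S$ coincides near $\bar x$ with the zero set of $B$. In particular, $S$ is a $C^1$ manifold near $\bar x$. If $\bar x$ is isolated, then $B'(\bar x)$ is square and nonsingular.*

**Proof.** The rank property holds by construction, and $B$ vanishes on $S$ near $\bar x$ by (2.1). We first show that

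$$
\ker B'(z)\subset T_S(z)\quad\text{for all $z\in S$ near }\bar x.\tag{2.3}
$$

Let $\xi\in\ker B'(z)$. By (2.1), we have $\Psi(z)=0$ and $\Psi'(z)\xi=0$. In particular, $F_I(z)=0$, and both chains satisfy the hypotheses of Lemma 1 at $z$.

Suppose that $\langle f'(z),\xi\rangle<0$. Applied to the first chain, Lemma 1 gives a curve with $F_I(x(t))=o(t^p)$. Along it, $f(x(t))<f(z)=f(\bar x)$ for small $t>0$. By (1.2) and (1.4), $\operatorname{dist}(x(t),S)=o(t)$, and so $\xi\in T_S(z)$. But $f$ is constant on $S$, whence $\langle f'(z),\xi\rangle=0$, a contradiction. The same argument applies to $-\xi$. Thus $\langle f'(z),\xi\rangle=0$.

It follows that $\xi$ lies in the kernel of the Jacobian of the entire last list of the second chain, including the entry $f$. Lemma 1 now gives a curve along which both $F_I$ and $f-f(\bar x)$ are $o(t^p)$. Again $\operatorname{dist}(x(t),S)=o(t)$, and (2.3) follows.

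Now let $x$ be near $\bar x$ with $B(x)=0$, and let $z$ be a point of $S$ nearest to $x$. Then $\langle x-z,\xi\rangle\le0$ for all $\xi\in T_S(z)$. By (2.3), $x-z$ is orthogonal to $\ker B'(z)$. Hence

$$
\|B'(z)(x-z)\|\ge\alpha\|x-z\|
$$

with $\alpha>0$ independent of $x$. On the other hand, $B(x)=B(z)=0$ and the continuity of $B'$ give $\|B'(z)(x-z)\|\le\frac\alpha2\|x-z\|$ when $x$ is close enough to $\bar x$. Therefore $x=z\in S$. ∎

For unconstrained $C^2$ functions, the manifold structure of a solution set with quadratic growth is known [15].

In Example 1, the first chain may be built with $B_j=(-H)$ for all $j$. It then contains the derivatives of $g$ with respect to $x_1$ up to order $p-1$. One can take $B(x)=(-x_2,\ (-1)^pp!\,x_1)$.

## 3. NEWTON METHOD FOR THE DEFLATED SYSTEM

The exact execution is unavailable because $\bar x$ is unknown. We run the procedure at the starting point with a positive threshold.

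**Algorithm 1**

**Preliminary step.** Choose $\tau>0$ and $x^0\in\mathbb R^n$. Obtain $B$ from Procedure 1 at $x^0$ with threshold $\tau$, and set $k=0$.

**Newton step.** Find the solution $\xi^k$ of least norm of

$$
B(x^k)+B'(x^k)\xi=0.\tag{3.1}
$$

Set $x^{k+1}=x^k+\xi^k$, increase $k$, and repeat this step.

**Lemma 2.** *For every $\bar x$, there is $\bar\tau>0$ with the following property. If $0<\tau<\bar\tau$ and $x$ belongs to a neighborhood of $\bar x$ depending on $\tau$, then every execution of Procedure* 1 *at $x$ with threshold $\tau$ is exact at $\bar x$.*

**Proof.** Consider all quantities $|F_i(\cdot)|$ and $\|P_B(\cdot)\varphi'(\cdot)\|$ that can be tested at some stage of an exact execution at $\bar x$. There are finitely many, and they are continuous near $\bar x$. Let $\bar\tau$ be the least of their positive values at $\bar x$, or 1 if there is none.

For $0<\tau<\bar\tau$ and $x$ close to $\bar x$, each quantity exceeds $\tau$ at $x$ if and only if it is positive at $\bar x$. By induction on the steps, the procedure has the same admissible choices in both cases. ∎

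The next fact about the least-norm Newton iteration is classical (cf. [16]). We include the proof for $C^1$ mappings.

**Lemma 3.** *Let $B$ be of class $C^1$ near $\bar x$, with $B(\bar x)=0$ and $B'(\bar x)$ of full row rank. There is $L>0$ such that, for all $x^0$ near $\bar x$, iteration* (3.1) *is well defined and*

$$
\|\xi^k\|\le2^{-k}L\|x^0-\bar x\|.
$$

*The iterates converge Q-superlinearly to a zero $x^*$ of $B$. The rate is Q-quadratic if $B'$ is Lipschitz continuous near $\bar x$.*

**Proof.** Choose $M$ and a closed ball about $\bar x$ on which $B'$ has full row rank and both $B'$ and its pseudoinverse have norm at most $M$. Shrink the ball so that the modulus of continuity $\omega$ of $B'$ on it is at most $1/(2M)$.

Then $\|\xi^0\|\le M^2\|x^0-\bar x\|$. While the iterates stay in the ball, (3.1) gives $\|B(x^{k+1})\|\le\omega(\|\xi^k\|)\|\xi^k\|$, and so

$$
\|\xi^{k+1}\|\le M\omega(\|\xi^k\|)\|\xi^k\|\le\|\xi^k\|/2.
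$$

Hence, for $x^0$ near $\bar x$, they never leave the ball and converge to a zero $x^*$ of $B$. Since $\|\xi^k\|\le M^2\|x^k-x^*\|$, we obtain

$$
\|x^{k+1}-x^*\|\le2\|\xi^{k+1}\|\le2M^3\omega(\|\xi^k\|)\,\|x^k-x^*\|.
$$

Both rates follow. ∎

We can now state the main result.

**Theorem 2.** *Let the data of* (1.1) *be of class $C^p$, $p\ge2$. Let $\bar x$ be a solution of order $p$ that is isolated or, more generally, typical.*

*Then there is $\bar\tau>0$ such that the following holds for every $\tau\in(0,\bar\tau)$, every $x^0$ in a neighborhood of $\bar x$ depending on $\tau$, and all choices made in Procedure* 1. *Algorithm* 1 *is well defined, and its iterates converge Q-superlinearly to a local solution $x^*\in S$ with*

$$
\|x^*-\bar x\|=O(\|x^0-\bar x\|).
$$

*If $\bar x$ is isolated, then $x^*=\bar x$. If the $p$th derivatives of the data are Lipschitz continuous near $\bar x$, the rate is Q-quadratic.*

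**Proof.** By Lemma 2, $B$ is one of the finitely many mappings produced by exact executions at $\bar x$. By Theorem 1, each of them satisfies the hypotheses of Lemma 3, and its zeros near $\bar x$ belong to $S$. If the $p$th derivatives of the data are Lipschitz continuous, so is $B'$. It remains to apply Lemma 3 to each of these mappings. ∎

For $p=2$, only first and second derivatives are used. By Proposition 1, the assumptions of [6, Theorem 1] imply ours, except that we require continuity of the second derivatives near $\bar x$ and not just at $\bar x$. The method needs no initial multipliers and no lifting variables, whose signs in [6] already encode which $H_i$ vanish at $\bar x$.

The piecewise SQP and active-set methods of [17] require strong stationarity, a strict Mangasarian–Fromovitz condition, and second-order sufficiency. The recent analysis of SQP for complementarity constraints in [18] uses assumptions of the same kind. Stabilized SQP needs no constraint qualification, but it must start near a multiplier satisfying a second-order condition [19]. The Levenberg–Marquardt method of [20] needs an error bound for a stationarity system, and the $p$-factor method [21] needs a $p$-regularity condition.

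Growth of arbitrary order is used in [22] to obtain R-superlinear convergence for a class of nonsmooth functions. The subproblems there minimize higher-order cutting-plane models, whereas (3.1) is a linear system.

Theorems 1 and 2 use only (1.2) and the closedness of $Q$. They therefore also hold for ordinary nonlinear programs and for programs with complementarity constraints.

## 4. GLOBALIZATION OF CONVERGENCE

We attach Algorithm 1 to an arbitrary global method, as in the hybrid strategies of [23]. A wrong threshold may lead the Newton iteration to a nonstationary point. Since multipliers may not exist, a stationarity residual cannot be used to reject such attempts. We use descent on a penalty function instead, one move per Newton step.

For positive integers $\kappa$, put

$$
\tau_\kappa=2^{-\sqrt\kappa},\qquad\phi_\kappa(x)=f(x)+2^{\kappa-1}d(x)^2.
$$

Note that

$$
2^{-\kappa/(2p)}=o(\tau_\kappa^2)\quad\text{as }\kappa\to\infty.\tag{4.1}
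$$

A *check* of level $\kappa$ with anchor $a\in\mathbb R^n$ starts from $u=a$ and $t=\tau_\kappa$. Each *move* consists of the following operations.

1. Take a point $y\in Q$ nearest to $F(u)$. Set $\mu=2^\kappa(F(u)-y)$ and $\zeta=f'(u)+F'(u)^{\mathrm T}\mu$. If $\|\zeta\|\le\tau_\kappa$, the check is *passed*.
2. Otherwise, set $v=u-t\zeta/\|\zeta\|$. If $\phi_\kappa(v)\le\phi_\kappa(u)-t\tau_\kappa/2$, replace $u$ by $v$. If not, halve $t$.
3. If $\|u-a\|>\tau_\kappa$, the check is *failed*.

Below, $L$ denotes positive constants whose values may change from line to line.

**Lemma 4.** *Every check ends after finitely many moves. If $\bar x$ is a solution of order $p$, there are $\bar\kappa$ and a neighborhood $U$ of $\bar x$ such that the check is passed whenever $\kappa\ge\bar\kappa$, $a\in U$, and $\operatorname{dist}(a,S)\le2^{1-\kappa}$.*

**Proof.** All points $u$ and $v$ lie in the ball of radius $2\tau_\kappa$ about $a$. The function $f+2^{\kappa-1}\|F-y\|^2$ majorizes $\phi_\kappa$, equals it at $u$, and has gradient $\zeta$ there. Its Hessian is bounded on the ball by some $M>0$, uniformly over the points $y$ that occur. Thus

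$$
\phi_\kappa(v)\le\phi_\kappa(u)-t\|\zeta\|+Mt^2/2,
$$

and $v$ is accepted whenever $t\le\tau_\kappa/M$. So $t$ is halved only finitely often, and each accepted move lowers $\phi_\kappa$ by at least a fixed positive amount. Since $\phi_\kappa$ is bounded on the ball, the check ends.

For the second claim, choose $U$ and $\bar\kappa$ so that all these balls lie in a bounded neighborhood of $\bar x$ where (1.4) holds. The constants below do not depend on $\kappa$ or $a$. Every point $u$ of the check satisfies

$$
\phi_\kappa(u)\le\phi_\kappa(a)\le f(\bar x)+L2^{-\kappa}.
$$

Hence $f(u)-f(\bar x)\le L2^{-\kappa}$ and, as $f$ is bounded below on the neighborhood, $d(u)^2\le L2^{-\kappa}$. By (1.4), $\operatorname{dist}(u,S)\le L2^{-\kappa/(2p)}$. Therefore

$$
\phi_\kappa(u)\ge f(u)\ge f(\bar x)-L2^{-\kappa/(2p)}.
$$

Summing the decreases over the accepted moves gives

$$
\tfrac12\tau_\kappa\|u-a\|\le\phi_\kappa(a)-\phi_\kappa(u)\le L2^{-\kappa/(2p)}.
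$$

By (4.1), $\|u-a\|\le\tau_\kappa$ if $\bar\kappa$ is large enough, so the check cannot fail. ∎

For a matrix $A$, let $\sigma(A)=\min\{\|A^{\mathrm T}\lambda\|\mid\|\lambda\|=1\}$, with $\sigma(A)=+\infty$ if $A$ has no rows.

A *run* of level $\nu$ from $x^0$ is Algorithm 1 with $\tau=\tau_\nu$. It is aborted as soon as one of the following requirements is violated at some iteration $k$. Here $\kappa=\nu+k$.

**(R1)** The Jacobians at $x^k$ of $B$ and of the lists $B_{p-2}$ of both chains are defined and satisfy $\sigma\ge\tau_\nu$. Moreover, $\|\xi^k\|\le2^{-\kappa}$.

**(R2)** Let $J=\{i\mid|F_i(x^k)|\le\tau_\kappa\}$, and let $\hat y$ be $F(x^k)$ with the components in $J$ replaced by zeros. Then $\hat y\in Q$. If $\sigma(F_J'(x^k))>\tau_\kappa$, then also

$$
\|f'(x^k)+F'(x^k)^{\mathrm T}\mu\|\le\tau_\kappa\quad\text{for some }\mu\in\widehat N_Q(\hat y).
$$

**(R3)** One move of the current check is made, and it does not end in failure. If no check is in progress, a new one of level $\kappa$ with anchor $x^k$ is started first.

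The last condition in (R2) is tested by solving a convex quadratic program.

**Algorithm 2**

**Preliminary step.** Choose any method that generates a sequence $\{z^j\}\subset\mathbb R^n$. If it stops, its last point is repeated. Choose shifts $e^i\in\mathbb R^n$ with $e^1=0$; all shifts may be zero. Set $j=1$.

**Global step.** Compute $z^j$.

**Local step.** Perform, one after another, the runs of level $\nu$ from $z^j+e^i$ for all $i,\nu\in\{1,\dots,j\}$. If all are aborted, increase $j$ and return to the global step.

Following [24], a feasible point $x^*$ is *asymptotically M-stationary* if there are $u^k\to x^*$, points $y^k\in Q$ with $y^k\to F(x^*)$, and $\mu^k\in N_Q(y^k)$ such that $f'(u^k)+F'(u^k)^{\mathrm T}\mu^k\to0$.

**Theorem 3.** *Let the data of* (1.1) *be of class $C^p$ on $\mathbb R^n$, $p\ge2$.*

(1) *The iterates of any run that is never aborted converge Q-superlinearly to a feasible, asymptotically M-stationary point $x^*$. The rate is Q-quadratic if the $p$th derivatives of the data are locally Lipschitz continuous.*

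(2) *This point is strongly stationary if MPVC-LICQ holds at it. It is M-stationary if every branch $Q'$ containing $F(x^*)$ admits the error bound $\operatorname{dist}(x,F^{-1}(Q'))\le L\operatorname{dist}(F(x),Q')$ near $x^*$.*

(3) *If some limit point of $\{z^j\}$ is a typical solution of order $p$, then Algorithm* 2 *reaches such a run after finitely many steps. If the shifts are dense in a neighborhood of zero, the word "typical" can be omitted.*

**Proof.** (1) By (R1), the iterates converge to some $x^*$, and $\|x^k-x^*\|\le2^{1-\kappa}$.

In each chain the lists $B_j$ are nested, so $\sigma(B_j'(x^k))\ge\tau_\nu$ for all $j$ and $k$. If $\Phi_j$ is of class $C^{p-j}$ near $x^*$, then $\sigma(B_j'(x^*))\ge\tau_\nu$ by continuity. Hence $\Phi_{j+1}$ is defined and of class $C^{p-j-1}$ near $x^*$. By induction, $B$ is of class $C^1$ near $x^*$, and $\sigma(B'(x^*))\ge\tau_\nu$. Passing to the limit in (3.1) gives $B(x^*)=0$. Lemma 3, applied at $x^*$ to a tail of the sequence, gives the rates.

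By (R2), $d(x^k)\to0$, so $x^*$ is feasible. By Lemma 4 and (R3), infinitely many checks are passed, and their levels tend to infinity. Their final triples $(u,y,\mu)$ satisfy $u\to x^*$, $y\to F(x^*)$, and $\zeta\to0$. Moreover, $\mu\in\widehat N_Q(y)$ because $y$ is a nearest point to $F(u)$. Thus $x^*$ is asymptotically M-stationary.

(2) Since $2^{-\kappa}=o(\tau_\kappa)$, for large $k$ we have $J=I(x^*)$, and $\hat y$ has the same signs as $F(x^*)$. Hence $\widehat N_Q(\hat y)=\widehat N_Q(F(x^*))$. Under MPVC-LICQ, the last condition in (R2) is imposed for all large $k$. The multipliers in it vanish outside $I(x^*)$ and are therefore bounded. Any of their limit points proves strong stationarity.

Now assume the error bounds. Take a subsequence of the final triples for which $y$ lies in a fixed branch $Q'$. Then $F(x^*)\in Q'$, and $y$ is the projection of $F(u)$ onto the convex set $Q'$. Choose $w\in F^{-1}(Q')$ with $\|w-u\|\le Ld(u)$. Since $\langle\mu,F(w)-y\rangle\le0$,

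$$
\|\mu\|\,d(u)=\langle\mu,F(u)-y\rangle\le\langle\mu,F(u)-F(w)\rangle\le L\|F'(u)^{\mathrm T}\mu\|\,d(u)+L\|\mu\|\,d(u)^2.
$$

Here $F'(u)^{\mathrm T}\mu$ is bounded, $d(u)\to0$, and $\mu=0$ whenever $d(u)=0$. Hence the multipliers are bounded. A limit point of them belongs to $N_Q(F(x^*))$ and proves M-stationarity.

(3) Let $\bar x$ be a typical solution of order $p$. We show that, for each sufficiently large $\nu$, there is an open neighborhood $V$ of $\bar x$ from which no run of level $\nu$ is aborted. The constants below do not depend on $\nu$, $k$, or $x^0$.

Take $\nu$ large and then $V$ small. By Lemmas 2 and 3 and Theorem 1, the execution is exact at $\bar x$, and the iterates stay near $\bar x$ and converge to a local solution $x^*\in S$. Moreover, $\|\xi^k\|\le2^{-\kappa}$, and so $\|x^k-x^*\|\le2^{1-\kappa}$. The finitely many Jacobians that can occur in (R1) have $\sigma$ bounded away from zero near $\bar x$. Thus (R1) holds. Requirement (R3) holds by Lemma 4.

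Since $\bar x$ is typical, $I(x^*)=I(\bar x)$. The components of $F(x^k)$ with these indices are at most $L2^{-\kappa}\le\tau_\kappa$ in modulus, and the others are bounded away from zero. Hence $J=I(x^*)$, and $\hat y$ has the signs of $F(x^*)$. In particular, $\hat y\in Q$.

If $\sigma(F_J'(x^k))>\tau_\kappa$, then $\sigma(F_J'(x^*))\ge\tau_\kappa-L2^{-\kappa}\ge\tau_\kappa/2$. Thus MPVC-LICQ holds at $x^*$, and $x^*$ is strongly stationary with a multiplier of norm at most $L/\tau_\kappa$. Its residual at $x^k$ is at most $L2^{-\kappa}/\tau_\kappa\le\tau_\kappa$ by (4.1). So (R2) holds as well.

If $\bar x$ is a limit point of $\{z^j\}$, then $z^j\in V$ for some $j\ge\nu$. Algorithm 2 therefore reaches a run that is never aborted, at this step or earlier.

Finally, let the shifts be dense near zero, and let a limit point $\bar z$ be any solution of order $p$. By Proposition 2, there are typical solutions $\bar x$ of order $p$ arbitrarily close to $\bar z$. Fix one of them close enough, together with its $\nu$ and $V$. Then $\bar z+e^i\in V$ for some $i$, and so $z^j+e^i\in V$ for some $j\ge\max\{i,\nu\}$. ∎

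The global theorem in [6] assumes an eventually constant penalty parameter and allows for inconsistent subproblems. Its limit points need not be even weakly stationary. The methods of [2, 3] aim at stronger stationarity, and [3] guarantees M-stationary or $\mathcal Q_M$-stationary limit points. Any of these methods can supply $\{z^j\}$ in Algorithm 2.

The limit $x^*$ need not be the limit point mentioned in assertion (3). We give no bound on the work spent in aborted runs, and dense shifts are mainly of theoretical interest.

## 5. SHARPNESS OF THE ASSUMPTIONS

Some parameter such as $\tau$ is unavoidable in Theorem 2. The following example is of the type introduced in [25].

**Example 2.** Let $n=l=1$, $m=s=0$, $f(x)=x^2$, and $h(x)=x^6\sin(1/x)$ with $h(0)=0$. The data are of class $C^2$. The point $0$ and all points $1/(j\pi)$ are isolated solutions of order 2. Suppose that a method whose only input, besides the data, is $x^0$ converges locally to each of them. Started at $1/(j\pi)$ with large $j$, it would have to converge both to this point and to $0$.

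Next, we show that the exponent in Theorem 2 cannot exceed the order of smoothness. The argument adapts the adversary used to prove the optimality of bisection (cf. [26]).

A *local process* is a deterministic rule that generates points $u^1,u^2,\dots$, where $u^{t+1}$ depends on the data only through their germs at $u^1,\dots,u^t$. It may thus use all derivatives that exist at these points. A given method, taken with all rational starting points and parameter values, yields a countable family of such processes.

**Theorem 4.** *Let $q>p$ be real, and let a countable family of local processes be given. There is an MPVC with $n=s=1$ and $C^p$ data that has a unique feasible point $\bar x$ with the following properties. Condition* (1.4) *holds with exponent $q$, and each process of the family satisfies*

$$
|u^t-\bar x|\ge\theta^t,\qquad t=1,2,\dots,
$$

*for some $\theta>0$ depending on the process. For $q=p+1$, the $p$th derivatives of the data are Lipschitz continuous.*

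**Proof.** Take $l=m=0$, $f\equiv0$, and $G\equiv1$. Then the constraints reduce to $H(x)=0$, and $d=|H|$ wherever $|H|\le1$.

Let $\chi$ be an odd nondecreasing $C^\infty$ function that vanishes on $[-1/2,1/2]$ and equals 1 on $[1,\infty)$. Put $r_k=8^{-k}$, $a_0=0$, and $a_{k+1}=a_k\pm r_k/4$, with signs to be chosen. Define

$$
J_k=[a_k-r_k,\,a_k+r_k],\qquad H(x)=\sum_{k=0}^\infty r_k^q\,\chi\Big(\frac{x-a_k}{r_k}\Big).
$$

Since $\sum_kr_k^{q-p}<\infty$, the function $H$ is of class $C^p$. The interval $J_{k+1}$ lies in the interior of the middle half of $J_k$, so the derivatives of different terms have disjoint supports. For $q=p+1$, the derivatives of order $p+1$ of the partial sums are therefore uniformly bounded, and $H^{(p)}$ is Lipschitz continuous.

Let $\bar x$ be the common point of the intervals $J_k$. Every term of the series is nondecreasing and vanishes at $\bar x$. For $x\in J_k\setminus J_{k+1}$, it follows that

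$$
|H(x)|\ge r_{k+1}^q\ge(|x-\bar x|/16)^q.
$$

Outside $J_0$, we have $|H|\ge1$. Hence $\bar x$ is the only feasible point, and (1.4) holds with exponent $q$.

Near a point $u\notin J_{k+1}$, each term with index $i\ge k+1$ equals the constant $r_i^q\operatorname{sign}(u-a_{k+1})$. Thus the germ of $H$ at $u$ is determined by $a_0,\dots,a_{k+1}$.

Number the processes $0,1,2,\dots$. At stage $k=0,1,\dots$, write $k+1=2^j(2t-1)$, and consider the $t$th point $u^t$ of process $j$, if this process exists. By induction, the germs at its earlier points are already fixed, so $u^t$ is determined. Choose the sign in $a_{k+1}$ so that

$$
|u^t-a_{k+1}|\ge r_k/4=2r_{k+1}.
$$

Then $u^t\notin J_{k+1}$, which fixes the germ at $u^t$. Moreover,

$$
|u^t-\bar x|\ge r_{k+1}\ge\big(8^{-2^{j+1}}\big)^t.
$$

This is the required bound. ∎

Consequently, no deterministic method that evaluates the data at its iterates and at a bounded number of other points per iteration can guarantee even R-superlinear convergence on this class.

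For isolated solutions and $C^p$ data, Theorems 2 and 4 thus determine the exact threshold: growth of order $p$ suffices for local superlinear convergence, and growth of any larger order does not. For nonisolated solutions, the local result is proved only at typical points. The analysis assumes exact arithmetic, our cost bound grows exponentially with $p$, and the method has not been tested numerically.
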